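# A Short Proof of Global Convergence for Nested Alternating Minimization Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gur, Sabach and Shtern proved a global convergence theorem for Kurdyka–Łojasiewicz (KL) functions that tolerates errors in both the sufficient decrease condition and the sub-gradient condition. From it they deduced the convergence of Nested Alternating Minimization. We give a short, self-contained proof of both results under the original hypotheses. A single summable threshold discards some of the iterations, and on each remaining iteration the pointwise KL inequality gives a telescoping bound. The proof needs no uniformized KL property, no recursion between consecutive steps and no separate treatment of finite termination. The errors never enter the KL estimate.

## 1 Introduction

Many algorithms for non-convex and non-smooth optimization split the variables into blocks and solve the resulting sub-problems only approximately. A basic question is whether the whole sequence of iterates converges to a critical point. Gur, Sabach and Shtern [10] answered it for Nested Alternating Minimization (NAM). Their main result is an abstract convergence theorem with errors [10, Theorem 1], which they then specialize to NAM [10, Theorem 2]. The purpose of this paper is to give a simpler proof of that result, at full strength and for an arbitrary desingularizing function.

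### 1.1 Proofs of Global Convergence

The usual proof technique originates in [2, 3]. It was streamlined in [6], and a concise account is given in [7]. Summable errors in the sub-gradient condition were admitted in [9, 13], and errors in both conditions in [10]. Later frameworks, such as [8, 16, 17], build on the same technique. The shortest proofs known to us that allow a possibly non-convergent block of variables have four steps:

- **(a)** Show that the set of limit points is compact and attracts the sequence.
- **(b)** Construct one desingularizing function that is valid near this whole set (the uniformized KL property [6, Lemma 6]).
- **(c)** Treat separately the case in which the function values reach their limit in finitely many iterations.
- **(d)** Bound the square of each step in terms of the preceding step, linearize by the arithmetic-geometric mean inequality, sum, and absorb the shifted sum, carrying the errors throughout.

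In [3], steps (a) and (b) are replaced by an induction that traps the iterates near one limit point. That argument is unavailable in the setting of [10], where the increments of one block are not controlled.

The proof in Section 2 uses none of these four steps. The reason for (d) is a mismatch: the sub-gradient is known at the *end* of an iteration, while concavity gives a telescoping bound from the slope of the desingularizing function at its *beginning*. If the gap to the limiting value shrinks by a factor of less than four, a rescaling repairs the mismatch. The other iterations have finite total length for an elementary reason, and so do the iterations dominated by their error. One threshold removes both kinds, and with them case (c). The resulting estimate involves a single iteration, so it can be summed in each KL neighborhood separately. This makes (a) and (b) unnecessary.

Several ingredients have predecessors. The closest is the analysis of the backward Euler scheme by Merlet and Pierre [12], under the Łojasiewicz inequality with a power function. From it we take the idea of paying, with a telescoping square root, for the iterations in which the gap drops by a fixed factor. One-step telescoping bounds are also classical for explicit gradient methods [1] and exact proximal sequences [5]. Measuring progress by a quantity other than the step length appears in [13, 8]. We use a finite cover, as does the proof of [6, Lemma 6], although here it serves only to add finitely many finite sums. Our contribution is to combine a threshold that also removes the errors, a rescaling that works for every concave desingularizing function, and local summation.

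### 1.2 Application to Nested Algorithms

NAM minimizes exactly over one block and runs an inner method on each of the other blocks. The inner method need not be a descent method: accelerated gradient iterations are used in [10], and FISTA in [11].

In Section 3, we derive the global convergence of NAM from the abstract theorem. Section 4, which is not needed for either theorem, gives a short verification of the block-wise conditions for the inner methods of [10].

## 2 A Short Proof of Global Convergence with Errors

Throughout the paper, $F\colon\mathbb{R}^d\times\mathbb{R}^{d_0}\to(-\infty,\infty]$ is proper, lower semi-continuous and bounded from below. We write $\mathbf{x}=(\mathbf{z},\mathbf{u})$ and study the problem

$$\min_{\mathbf{x}\in\mathbb{R}^d\times\mathbb{R}^{d_0}}F(\mathbf{x}).\tag{1}$$

We denote by $\partial F$ the limiting sub-differential, which is empty wherever $F$ is infinite, and we set $\operatorname{crit}(F)=\{\mathbf{x}:\mathbf{0}\in\partial F(\mathbf{x})\}$. The only result of non-smooth analysis used in this section is the closedness of $\partial F$ [15, Proposition 8.7]: if $\mathbf{x}^j\to\bar{\mathbf{x}}$, $F(\mathbf{x}^j)\to F(\bar{\mathbf{x}})<\infty$ and $\partial F(\mathbf{x}^j)\ni\mathbf{w}^j\to\bar{\mathbf{w}}$, then $\bar{\mathbf{w}}\in\partial F(\bar{\mathbf{x}})$.

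The following conditions are those of [10, Definition 2].

**Definition 1.** [Approximate gradient-like descent sequence]. We give this name to a sequence $\mathbf{x}^k=(\mathbf{z}^k,\mathbf{u}^k)$, $k\ge0$, for which there are constants $\rho_1,\rho_2>0$ and errors $e_1^k,e_2^k\ge0$ with the following properties.

**(C1)** The values $F(\mathbf{x}^k)$ are non-increasing, and for all $k\geq 0$,
$$\rho_1\|\mathbf{z}^{k+1}-\mathbf{z}^k\|^2-e_1^k\le F(\mathbf{x}^k)-F(\mathbf{x}^{k+1}).$$

**(C2)** For all $k\ge0$, some $\mathbf{w}^{k+1}\in\partial F(\mathbf{x}^{k+1})$ satisfies
$$\|\mathbf{w}^{k+1}\|\le\rho_2\|\mathbf{z}^{k+1}-\mathbf{z}^k\|+e_2^k.$$

**(C3)** Along any sub-sequence converging to a point $\bar{\mathbf{x}}$, we have $\limsup F(\mathbf{x}^k)\le F(\bar{\mathbf{x}})$.

**(C4)** The numbers $\delta_k\equiv\sqrt{e_1^k}+e_2^k$ are summable.

By (C2), $F(\mathbf{x}^k)$ is finite for $k\ge1$, and from now on we consider only such $k$. These values decrease to a finite limit $F^*$, and we put

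$$r_k\equiv F(\mathbf{x}^k)-F^*,\qquad s_k\equiv\sqrt{r_k-r_{k+1}}.$$

**Lemma 1.** *For an approximate gradient-like descent sequence there is $c>0$ such that*

$$\|\mathbf{z}^{k+1}-\mathbf{z}^k\|+\|\mathbf{w}^{k+1}\|\le c\,(s_k+\delta_k),\qquad k\ge1.\tag{2}$$

*Every limit point $\bar{\mathbf{x}}$ of the sequence satisfies $F(\bar{\mathbf{x}})=F^*$ and $\bar{\mathbf{x}}\in\operatorname{crit}(F)$.*

*Proof.* Condition (C1) gives $\|\mathbf{z}^{k+1}-\mathbf{z}^k\|\le(s_k+\delta_k)/\sqrt{\rho_1}$, so (C2) gives (2) with $c=1+(1+\rho_2)/\sqrt{\rho_1}$. In particular, $\mathbf{w}^k\to\mathbf{0}$. Lower semi-continuity and (C3) give $F(\bar{\mathbf{x}})=F^*$, and the closedness of $\partial F$ then gives $\mathbf{0}\in\partial F(\bar{\mathbf{x}})$. □

To pass from sub-sequences to the whole sequence, we need the KL property in its pointwise form.

**Definition 2.** [KL property]. The function $F$ has the KL property if every $\bar{\mathbf{x}}$ with $\partial F(\bar{\mathbf{x}})\ne\varnothing$ admits an open neighborhood $U$, a number $\eta\in(0,\infty]$ and a continuous concave function $\varphi\colon[0,\eta)\to\mathbb{R}_+$ such that $\varphi(0)=0$, $\varphi$ is $C^1$ with $\varphi'>0$ on $(0,\eta)$, and

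$$\varphi'\big(F(\mathbf{x})-F(\bar{\mathbf{x}})\big)\,\|\mathbf{w}\|\ge1$$

whenever $\mathbf{x}\in U$, $0<F(\mathbf{x})-F(\bar{\mathbf{x}})<\eta$ and $\mathbf{w}\in\partial F(\mathbf{x})$.

We can now prove the main result, which is [10, Theorem 1].

**Theorem 1.** [Global convergence]. *Suppose that $F$ has the KL property and that $\{(\mathbf{z}^k,\mathbf{u}^k)\}_{k\ge0}$ is a bounded approximate gradient-like descent sequence. Then $\sum_k\|\mathbf{z}^{k+1}-\mathbf{z}^k\|<\infty$, the sequence $\{\mathbf{z}^k\}_{k\ge0}$ converges to some $\mathbf{z}^*$, and $(\mathbf{z}^*,\mathbf{u}^*)\in\operatorname{crit}(F)$ for every limit point $\mathbf{u}^*$ of $\{\mathbf{u}^k\}_{k\ge0}$.*

*Proof.* It suffices to show that $\sum_k s_k<\infty$. Indeed, (2) and (C4) then give finite length, hence $\mathbf{z}^k\to\mathbf{z}^*$. Each $(\mathbf{z}^*,\mathbf{u}^*)$ is then a limit point of $\{\mathbf{x}^k\}$, and so it is critical by Lemma 1.

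Define

$$\mathcal{K}\equiv\left\{k\ge1:\ s_k>\delta_k+2\left(\sqrt{r_k}-\sqrt{r_{k+1}}\right)\right\}.$$

The threshold on the right is summable, so $\sum_{k\notin\mathcal{K}}s_k<\infty$. For $k\in\mathcal{K}$ we have both $s_k>\delta_k$ and $\sqrt{r_k}\ge s_k>2\sqrt{r_k}-2\sqrt{r_{k+1}}$. Together with (2), these give

$$\|\mathbf{w}^{k+1}\|\le2c\,s_k\qquad\text{and}\qquad r_{k+1}>r_k/4>0.\tag{3}$$

The sequence lies in a compact ball, and every open cover of this ball has a finite sub-cover. It is therefore enough to show that every point $\bar{\mathbf{x}}$ has an open neighborhood $U$ with

$$\sum_{k\in\mathcal{K}:\ \mathbf{x}^{k+1}\in U}s_k<\infty.\tag{4}$$

If $\bar{\mathbf{x}}$ is not a limit point, take a neighborhood that is visited only finitely often. Otherwise, by Lemma 1, $\bar{\mathbf{x}}$ is critical and $F(\bar{\mathbf{x}})=F^*$. Take $U$, $\eta$ and $\varphi$ from Definition 2, and fix $m$ with $r_m<\eta$. For every index $k\ge m$ occurring in (4), the KL inequality, (3) and the monotonicity of $\varphi'$ give

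$$1\le\varphi'(r_{k+1})\,\|\mathbf{w}^{k+1}\|\le2c\,\varphi'(r_k/4)\,s_k.$$

Multiplying by $s_k$ and using the concavity of $\varphi$, we obtain

$$s_k\le2c\,\varphi'(r_k/4)\,(r_k-r_{k+1})\le8c\,\big[\varphi(r_k/4)-\varphi(r_{k+1}/4)\big].\tag{5}$$

The bracket is non-negative for every $k\ge m$, and its sum over all $k\ge m$ is at most $\varphi(r_m/4)$. This proves (4). □

*Remark 1.* The proof also shows that $\sum_k\sqrt{F(\mathbf{x}^k)-F(\mathbf{x}^{k+1})}$ and $\sum_k\|\mathbf{w}^k\|$ are finite. It uses the KL property only at limit points of the sequence.

## 3 Global Convergence of Nested Alternating Minimization

We now split $\mathbf{z}=(\mathbf{z}_1,\ldots,\mathbf{z}_p)$ and suppose that the function in Problem (1) has the form

$$F(\mathbf{z},\mathbf{u})=G(\mathbf{z},\mathbf{u})+\sum_{i=1}^pg_i(\mathbf{z}_i)+g_0(\mathbf{u}),\tag{6}$$

where $G$ is continuously differentiable and $g_0,\ldots,g_p$ are proper and lower semi-continuous. No convexity is required.

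**Assumption 1.** On each bounded set, $\nabla G$ is Lipschitz continuous.

NAM passes from $\mathbf{x}^k$ to $\mathbf{x}^{k+1}$ as follows.

1. Choose $\mathbf{u}^{k+1}\in\operatorname{argmin}_{\mathbf{u}}F(\mathbf{z}^k,\mathbf{u})$.
2. For $i=1,\ldots,p$, compute $\mathbf{z}_i^{k+1}$ by running an inner algorithm on the $i$-th block, starting from $\mathbf{z}_i^k$ and keeping the other blocks at their latest values.

The intermediate points are

$$\mathbf{y}^{k,i}\equiv(\mathbf{z}_1^{k+1},\ldots,\mathbf{z}_i^{k+1},\mathbf{z}_{i+1}^k,\ldots,\mathbf{z}_p^k,\mathbf{u}^{k+1}),\qquad i=0,\ldots,p,$$

so that $\mathbf{y}^{k,0}=(\mathbf{z}^k,\mathbf{u}^{k+1})$ and $\mathbf{y}^{k,p}=\mathbf{x}^{k+1}$. We regard $\mathbf{u}$ as block number $0$, writing $\mathbf{x}_0=\mathbf{u}$ and $\mathbf{x}_i=\mathbf{z}_i$. We denote the partial gradient and the partial sub-differential in block $i$ by $\nabla_i$ and $\partial_i$. At points where $F$ is finite, the rules for smooth and separable sums [15, Exercise 8.8(c) and Proposition 10.5] read

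$$\partial_iF(\mathbf{x})=\nabla_iG(\mathbf{x})+\partial g_i(\mathbf{x}_i),\qquad\partial F(\mathbf{x})=\partial_1F(\mathbf{x})\times\cdots\times\partial_pF(\mathbf{x})\times\partial_0F(\mathbf{x}).\tag{7}$$

The next conditions are those of [10, Definition 4].

**Definition 3.** [Block-wise approximate gradient-like descent sequence]. We give this name to a sequence $\{\mathbf{x}^k\}_{k\ge0}$ if, for each $i=1,\ldots,p$, there are constants $\rho_{1,i}>0$, $\rho_{2,i}\ge0$ and errors $e_{1,i}^k,e_{2,i}^k\ge0$ with the following properties.

**(B0)** Along any sub-sequence with $\mathbf{u}^k\to\bar{\mathbf{u}}$, we have $\limsup g_0(\mathbf{u}^k)\le g_0(\bar{\mathbf{u}})$.

**(B1)** For all $k\ge0$,
$$F(\mathbf{y}^{k,i-1})\ge F(\mathbf{y}^{k,i})+\max\left\{0,\ \rho_{1,i}\|\mathbf{z}_i^{k+1}-\mathbf{z}_i^k\|^2-e_{1,i}^{k+1}\right\}.$$

**(B2)** For all $k\ge0$, some $\mathbf{v}_i^{k+1}\in\partial_iF(\mathbf{y}^{k,i})$ satisfies
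$$\|\mathbf{v}_i^{k+1}\|\le\rho_{2,i}\|\mathbf{z}_i^{k+1}-\mathbf{z}_i^k\|+e_{2,i}^{k+1}.$$

**(B3)** Along any sub-sequence with $\mathbf{z}_i^k\to\bar{\mathbf{z}}_i$, we have $\limsup g_i(\mathbf{z}_i^k)\le g_i(\bar{\mathbf{z}}_i)$.

**(B4)** The series $\sum_k\sqrt{e_{1,i}^k}$ and $\sum_ke_{2,i}^k$ converge.

The following result is [10, Theorem 2]. Its reduction to Theorem 1 follows the computation in [10], shortened by treating $\mathbf{u}$ like the other blocks.

**Theorem 2.** *Suppose that the function $F$ in (6) has the KL property and that Assumption 1 holds. If NAM generates a bounded block-wise approximate gradient-like descent sequence, then all the conclusions of Theorem 1 hold for this sequence.*

*Proof.* By (B2) with $i=p$, the value $F(\mathbf{x}^k)$ is finite for $k\ge1$. We drop $\mathbf{x}^0$ and verify Definition 1 with $e_1^k=\sum_{i=1}^pe_{1,i}^{k+1}$ and $e_2^k=\sum_{i=1}^pe_{2,i}^{k+1}$.

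Since $F(\mathbf{x}^k)\ge F(\mathbf{y}^{k,0})$, summing (B1) over $i$ gives both parts of (C1), with $\rho_1=\min_i\rho_{1,i}$. Condition (C3) follows from (B0), (B3) and the continuity of $G$. Condition (C4) follows from (B4) and the sub-additivity of the square root.

For (C2), put $\mathbf{v}_0^{k+1}=\mathbf{0}$. This vector belongs to $\partial_0F(\mathbf{y}^{k,0})$, because $\mathbf{u}^{k+1}$ minimizes $F(\mathbf{z}^k,\cdot)$. The points $\mathbf{y}^{k,i}$ and $\mathbf{x}^{k+1}$ agree in block $i$, so by (7) the vector $\mathbf{w}^{k+1}$ with blocks

$$\mathbf{w}_i^{k+1}=\mathbf{v}_i^{k+1}+\nabla_iG(\mathbf{x}^{k+1})-\nabla_iG(\mathbf{y}^{k,i}),\qquad i=0,\ldots,p,$$

belongs to $\partial F(\mathbf{x}^{k+1})$. Let $L>0$ be a Lipschitz constant of $\nabla G$ on a ball containing all the points $\mathbf{y}^{k,i}$. Since $\|\mathbf{x}^{k+1}-\mathbf{y}^{k,i}\|\le\|\mathbf{z}^{k+1}-\mathbf{z}^k\|$, condition (B2) gives (C2) with $\rho_2=(p+1)L+\sum_{i=1}^p\rho_{2,i}$. Theorem 1 now applies. □

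## 4 Verifying the Conditions for Nested Algorithms

Fix a block $i\geq 1$ with $g_i\equiv0$, and let $h_k$ be the partial function that is approximately minimized to produce $\mathbf{z}_i^{k+1}$. Suppose that $h_k$ is $\sigma$-strongly convex with an $\ell$-Lipschitz gradient, where $\sigma,\ell>0$ do not depend on $k$. For bounded sequences this follows from [10, Assumption 3]. Let $\mathbf{m}^k$ be the minimizer of $h_k$. The *nested friendly algorithms* of [10] guarantee that

$$h_k(\mathbf{z}_i^{k+1})-h_k(\mathbf{m}^k)\le\frac{\gamma_k^2}{2}\|\mathbf{z}_i^k-\mathbf{m}^k\|^2\tag{8}$$

for numbers $\gamma_k\ge0$ with $\sum_k\sqrt{\gamma_k}<\infty$. In fact, a fixed relative accuracy is enough. A similar principle is used for proximal sub-problems in [14].

**Proposition 1.** *If (8) holds with $\gamma_k^2\le\sigma/4$, then*

$$h_k(\mathbf{z}_i^k)-h_k(\mathbf{z}_i^{k+1})\ge\frac{\sigma}{6}\|\mathbf{z}_i^{k+1}-\mathbf{z}_i^k\|^2\qquad\text{and}\qquad\|\nabla h_k(\mathbf{z}_i^{k+1})\|\le\ell\,\|\mathbf{z}_i^{k+1}-\mathbf{z}_i^k\|.$$

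*Proof.* Put $D=\|\mathbf{z}_i^k-\mathbf{m}^k\|$. Strong convexity gives $h_k(\mathbf{v})-h_k(\mathbf{m}^k)\ge\frac{\sigma}{2}\|\mathbf{v}-\mathbf{m}^k\|^2$ for every $\mathbf{v}$. Taking $\mathbf{v}=\mathbf{z}_i^{k+1}$ and using (8), we get $\|\mathbf{z}_i^{k+1}-\mathbf{m}^k\|\le D/2$. Hence

$$\|\nabla h_k(\mathbf{z}_i^{k+1})\|\le\ell D/2\qquad\text{and}\qquad D/2\le\|\mathbf{z}_i^{k+1}-\mathbf{z}_i^k\|\le3D/2,$$

which proves the second assertion. Taking $\mathbf{v}=\mathbf{z}_i^k$ and using (8) again, we get

$$h_k(\mathbf{z}_i^k)-h_k(\mathbf{z}_i^{k+1})\ge\frac{3\sigma}{8}D^2=\frac{\sigma}{6}\left(\frac{3D}{2}\right)^2,$$

which proves the first. □

For a nested friendly algorithm, $\gamma_k\to0$. After finitely many iterations are discarded, conditions (B1) to (B4) therefore hold for this block with zero errors.

*Remark 2.* Running $j$ iterations of the accelerated gradient method with step-size $1/\ell$ gives (8) with $\gamma_k^2=4\ell/(j+1)^2$ [4, Theorem 10.34]. Any fixed number $j\ge4\sqrt{\ell/\sigma}$ of inner iterations is thus sufficient.

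## 5 Conclusion

We proved the global convergence theorem of [10], and its consequence for NAM, under the original assumptions. Once the iterations below one summable threshold are discarded, the theorem reduces to the one-step inequality (5) and the compactness of a ball. With zero errors and no block $\mathbf{u}$, the same argument proves the classical convergence theorem for bounded gradient-like descent sequences [6, 7].
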